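\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large\bf The Optimal Uniform Error under Edge Differential Privacy in Generalized $\beta$-models with Comparable Degrees}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine, with its leading constant, the smallest $\ell_\infty$ error with which the node parameters of the generalized $\beta$-model can be estimated under $\eps$-edge differential privacy. The number of weight levels is fixed, and the parameters lie within a bounded distance of a common nonpositive level, so that all expected degrees have the same order $D_n$. Uniform consistency is possible if and only if $D_n\min(1,\eps)/\log n\to\infty$. Throughout this range we construct an estimator that matches a local minimax lower bound over all private mechanisms. If neighboring graphs differ by one unit of weight and $r$ is the optimal non-private error, then the optimal private error is asymptotic to $r$ for $\eps\ge r$ and to $(r^2+\eps^2)/(2\eps)$ for $\eps<r$. Adding i.i.d.\ noise to the degrees gives at best the same formula with $\eps/2$ in place of $\eps$, and discrete Laplace noise without denoising attains it. We also find the limiting minimax error for fixed $\eps$ and degrees of order $\log n$. The main tool is a mechanism that gives every node the error tail of almost the whole privacy budget, although each edge is shared by two nodes. The results are asymptotic and do not address running time.
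\end{abstract}

\section{Introduction}

Network data record relationships that are often confidential, and the strength of a relationship can be as sensitive as its existence. Differential privacy [\cite{DMNS}] limits what a release reveals about one record. Its edge version [\cite{NRS}] protects the tie between any two individuals. A curator who adopts it needs to know how accurately a network model can still be fitted, and which release gives that accuracy.

The basic model for degree heterogeneity is the $\beta$-model, which has one parameter for each node. \cite{CDS} proved that its maximum likelihood estimator is uniformly consistent, \cite{YX} proved asymptotic normality, and \cite{HW} treated weighted edges. Under privacy, \cite{KS} added discrete Laplace noise to the degrees and denoised the result. \cite{FZY} studied finitely many weight levels and omitted the denoising. For bounded parameters and $\eps\ge4\sqrt{\log n}$, they showed that the resulting Z-estimator has $\ell_\infty$ error $O_p(\sqrt{\log n/n})$. Their simulations deteriorate at $\eps=\log n/\sqrt n$ and show little effect of denoising, and they close by proposing to optimize the noise distribution. Later, \cite{Chang} found phase transitions for estimation from randomly flipped edges. \cite{MN} obtained minimax rates in the local and central models. Rates cannot decide whether a different noise, or a different kind of release, would be more accurate by a constant factor, or at which $\eps$ privacy begins to have a cost.

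In this paper we answer these questions for the $\ell_\infty$ error. We assume that the parameters stay within a bounded distance of a common level, which may tend to $-\infty$, so sparse networks are included. First, at every privacy level that allows uniform consistency, we identify the optimal error among all edge private estimators. This includes the critical level, $\eps\asymp\sqrt{\log n/n}$ in dense networks, where sampling and privacy contribute equally. Second, we show that the non-denoised Laplace estimator is asymptotically optimal among all procedures that add i.i.d.\ noise to the degrees. It needs at least twice the budget of the optimal estimator to reach the same accuracy. Third, we find the minimax error when $\eps$ is fixed and the degrees are logarithmic.

The factor two has a simple origin. An edge enters two degrees, so independent noise must split its budget between the endpoints. The largest error, however, is decided by a few nodes, and the edges among those nodes carry almost no information. We use an exponential mechanism [\cite{MT}] whose score examines small sets of nodes and ignores the edges inside each set. The usual privacy analysis would lose the factor two again through the normalizing constant, as would the general extension theorem of \cite{BCSZ}. We avoid this loss by using the log-concavity of that constant.

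Several ingredients are known. Treating the few largest errors separately appears in \cite{SU}. Declining to answer on unstable inputs goes back to \cite{DL}, and \cite{CSS} give another way to extend privacy from good inputs. Clipped scores are due to \cite{Huber} and were used for private testing by \cite{CKMSU}. Our lower bound combines a change of measure in the style of \cite{Bahadur} with the coupling method of \cite{ASZ}.

The rest of the paper is arranged as follows. Section \ref{s2} describes the mechanism and the estimators and states the theorems. Section \ref{s3} evaluates the formulas in two examples. Section \ref{s4} lists limitations, and Section \ref{s5} contains the proofs.

\section{Main Results}\label{s2}

\subsection{Notations}

We write $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the usual vector norms, and $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from $0$ and $\infty$. Limits are taken as $n\to\infty$. A graph is a symmetric array $A=(a_{ij})_{i\ne j}$ with entries in $\{0,\dots,q-1\}$, where $q\ge2$ is fixed. Its degrees are $d_i=\sum_{j\ne i}a_{ij}$. For a real symmetric array $z=(z_{ij})_{i\ne j}$ we put
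\[
\|z\|_1=\sum_{i<j}|z_{ij}|,\qquad T_i=T_i(z)=\sum_{j\ne i}z_{ij}.
\]

\subsection{Edge Differential Privacy}

Fix $\Delta\in\{1,\dots,q-1\}$. Two graphs are \emph{neighbors} if they differ at one pair of nodes, and there by at most $\Delta$. The choice $\Delta=1$ gives the degree sequence sensitivity $2$, as in \cite{FZY}. The choice $\Delta=q-1$ protects the entire weight.

\begin{definition}
A mechanism $M$ is $\eps$-edge differentially private, or \emph{$\eps$-private}, if $M(E\mid A)\le e^\eps M(E\mid A')$ for all events $E$ and all neighbors $A,A'$. We allow $\eps=\eps_n$ to depend on $n$.
\end{definition}

We now construct a release of the row sums of an array $z$. Fix $\eta\in(0,1)$ and put
\[
\tau=\eta\log n,\qquad k=\lceil n/\log^2n\rceil,\qquad f(x)=\tfrac\eta2e^{-\eta|x|}.
\]
For $\sigma\in\{-1,0,1\}^n$, let $|\sigma|$ be the number of nonzero entries. These entries mark the nodes at which a candidate output $y\in\R^n$ is suspected of being too large or too small. Define
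\begin{gather}
H_\sigma=\sum_i\sigma_i\Big(y_i-\sum_{j\ne i:\,\sigma_j=0}z_{ij}\Big)-\tau|\sigma|,\qquad \Xi=\sum_{|\sigma|\le k}e^{H_\sigma},\label{H}\\
p(y,z)=\frac1\Xi\prod_if(y_i-T_i),\qquad F(z)=-\log\int p(y,z)\,dy.\notag
\end{gather}
The term $\sigma=0$ gives $\Xi\ge1$, so $F\ge0$. Let $\Pi_z$ be the law under which $y$ has density $e^Fp$ and, given $y$, $\sigma$ has probability $e^{H_\sigma}/\Xi$. Set
\[
b(z)=\max_i\Pi_z(\sigma_i\ne0),\qquad g(z)=\frac1{1+4b(z)^\eta},\qquad R(z)=\inf_{z'}\{F(z')+\eta\|z-z'\|_1\}.
\]
The mechanism $M_\eta$ outputs $Y\in\R^n$ according to the density
\begin{equation}\label{mech}
g(z)\,e^{R(z)}\,p(y,z),
\end{equation}
whose total mass is $ge^{R-F}<1$. With the remaining probability it outputs a symbol $\perp$.

\begin{theorem}\label{th1}
{\rm(a)} For all arrays $z,z'$ and all events $E$,
\[
M_\eta(E\mid z)\le\exp\{(1+11\eta)\|z-z'\|_1\}\,M_\eta(E\mid z').
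\]
{\rm(b)} Suppose that the $z_{ij}$, $i<j$, are independent and that, for a constant $B$,
\begin{equation}\label{mom}
|z_{ij}|\le B,\qquad |Ez_{ij}|+Ez_{ij}^2\le B\,\frac{\log n}n .
\end{equation}
Then, with probability $1-o(1)$ over $z$, we have $M_\eta(\perp\mid z)=o(1)$ and
\begin{equation}\label{tail}
M_\eta(Y\ne\perp,\ |Y_i-T_i|>x\mid z)\le n^{2\eta}e^{-x}+n^{-2}\qquad\text{for all $i$ and all $x\in\R$}.
\end{equation}
The $o(1)$ terms depend only on $n$, $\eta$ and $B$.
\end{theorem}

\begin{remark}
Part (a) needs no assumption on the data. For small $\eta$, independent Laplace noise with the same guarantee has a tail of about $e^{-x/2}$ and a maximum of about $2\log n$. Under \eqref{mom}, the maximum error of $M_\eta$ is at most $(1+3\eta)\log n$ with probability tending to one.
\end{remark}

\subsection{Estimation}\label{est}

Let $P_\theta(a)\propto e^{a\theta}$ on $\{0,\dots,q-1\}$. We write $X$ for a variable with this law and $v(\theta)$ for its variance. In the generalized $\beta$-model $P_{\ba}$, the weights $a_{ij}$, $i<j$, are independent with laws $P_{\theta_{ij}}$, where $\theta_{ij}=\alpha_i+\alpha_j$. Put $v_{ii}=\sum_{j\ne i}v(\theta_{ij})$. The parameter space is
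\[
\Theta_n=[\gamma_n-Q,\gamma_n+Q]^n,\qquad \gamma_n\le0,\quad Q>0\text{ fixed}.
\]
With $\rho_n=e^{2\gamma_n}$ and $D_n=n\rho_n$, we have $Ed_i\asymp v_{ii}\asymp D_n$ on $\Theta_n$.

The \emph{Laplace Z-estimator} $\hat\ba^{\rm L}$ of \cite{FZY} solves
\begin{equation}\label{Z}
d_i+e_i=\sum_{j\ne i}E_{\hat\alpha_i^{\rm L}+\hat\alpha_j^{\rm L}}X,\qquad i=1,\dots,n,
\end{equation}
where the $e_i$ are independent integers with $P(e_i=m)\propto e^{-\eps|m|/(2\Delta)}$. We set it to $0$ if there is no solution. It is $\eps$-private.

To describe the optimal error, let $\Psi_\eps$ be the set of functions $\psi$ on $\{0,\dots,q-1\}$ such that $|\psi(a)-\psi(a')|\le\eps$ whenever $|a-a'|\le\Delta$. Define
\begin{equation}\label{J}
J_\theta(r,\eps)=\max_{\psi\in\Psi_\eps}\Big\{r\Cov_\theta(\psi(X),X)-\tfrac12\Var_\theta\psi(X)\Big\},\qquad I_i(r)=\sum_{j\ne i}J_{\theta_{ij}}(r,\eps).
\end{equation}
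Each $I_i$ increases continuously and strictly from $0$ to $\infty$. Let $r_n(\ba)$ and $r_n^\infty(\ba)$ be the positive solutions of
\begin{equation}\label{rn}
\sum_{i=1}^ne^{-I_i(r_n)}=1,\qquad \sum_{i=1}^ne^{-v_{ii}(r_n^\infty)^2/2}=1.
\end{equation}
The second equation is the first with $\eps=\infty$. If all $v_{ii}$ are equal, then $r_n^\infty=\sqrt{2\log n/v_{11}}$.

Our estimator $\hat\ba$ is built in three steps. Put $\eps'=\eps/(1+11\eta)$.
\begin{enumerate}
\item Split the nodes into $\lceil1/\eta\rceil$ fixed blocks whose sizes differ by at most one. Apply \eqref{Z} to the subgraph on each block. This gives a pilot estimate $\tilde\ba$. Put $\tilde\theta_{ij}=\tilde\alpha_i+\tilde\alpha_j$ and $\tilde r=r_n(\tilde\ba)$.
\item For $i,j$ in different blocks, let $\psi_{ij}=\psi_{ji}$ attain $J_{\tilde\theta_{ij}}(\tilde r,\eps')$, with $E_{\tilde\theta_{ij}}\psi_{ij}(X)=0$. Within blocks let $\psi_{ij}=0$. Apply $M_\eta$ to $z_{ij}=\psi_{ij}(a_{ij})$.
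\item If $Y=\perp$, return $\tilde\ba$. Otherwise return
\[
\hat\alpha_i=\tilde\alpha_i+Y_i/c_i,\qquad c_i=\sum_{j\ne i}\Cov_{\tilde\theta_{ij}}(\psi_{ij}(X),X).
\]
\end{enumerate}

\subsection{Optimal Uniform Error}

The first result identifies the optimal error under the condition
\begin{equation}\label{cond}
D_n\min(1,\eps_n)/\log n\to\infty,
\end{equation}
and shows that this condition is necessary for uniform consistency.

\begin{theorem}\label{th2}
Fix $\delta\in(0,1)$. In {\rm(a)} and {\rm(b)}, assume \eqref{cond}.

{\rm(a)} The estimator $\hat\ba$ is $\eps$-private. If $\eta$ is small enough in terms of $\delta,q,Q$, then
\[
\sup_{\ba\in\Theta_n}P_{\ba}\big(\|\hat\ba-\ba\|_\infty>(1+\delta)r_n(\ba)\big)\to0 .
\]
Moreover $r_n(\ba)\asymp\sqrt{\log n/D_n}+\log n/(\eps D_n)\to0$.

{\rm(b)} For every sequence $\ba^0\in\Theta_n$ and every sequence of $\eps$-private estimators $\check\ba$,
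\[
\sup_{\|\ba-\ba^0\|_\infty\le r_n(\ba^0)}P_{\ba}\big(\|\check\ba-\ba\|_\infty\ge(1-\delta)r_n(\ba^0)\big)\to1 .
\]
Uniformly on this ball, $r_n(\ba)/r_n(\ba^0)\to1$.

{\rm(c)} If $D_n\min(1,\eps_n)=O(\log n)$ along a subsequence, then there is a constant $r>0$ such that, along it, $\sup_{\ba\in\Theta_n}P_{\ba}(\|\check\ba-\ba\|_\infty\ge r)\to1$ for all $\eps$-private estimators.
\end{theorem}

\begin{remark}\label{closed}
For $\Delta=1$, and in particular for binary graphs, $r_n$ has a closed form. Put
\[
\ell_s(r)=\max_{0\le t\le s}\Big(tr-\frac{t^2}2\Big),\qquad
\Phi(r,s)=\begin{cases}r,&s\ge r,\\ (r^2+s^2)/(2s),&s<r,\end{cases}
\]
so that $\ell_s(\Phi(r,s))=r^2/2$. The expression maximized in \eqref{J} equals $\{r^2v(\theta)-\Var_\theta(rX-\psi(X))\}/2$. If $r>\eps$, the unit increments of $ra-\psi(a)$ are at least $r-\eps$, so the last variance is at least $(r-\eps)^2v(\theta)$. Also, $\Psi_\eps$ contains the linear functions with slope in $[0,\eps/\Delta]$. Hence
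\begin{equation}\label{sand}
v(\theta)\,\ell_{\eps/\Delta}(r)\le J_\theta(r,\eps)\le v(\theta)\,\ell_\eps(r),\qquad
\Phi(r_n^\infty,\eps)\le r_n\le\Phi(r_n^\infty,\eps/\Delta).
\end{equation}
For $\Delta=1$ this gives $r_n=\Phi(r_n^\infty,\eps)$. Under \eqref{cond}, privacy then has no first-order cost exactly when $\liminf\eps/r_n^\infty\ge1$.
\end{remark}

Next we consider releases of the noisy degree sequence. An \emph{i.i.d.\ noise estimator} is any possibly randomized function of $(d_i+e_i)_{i\le n}$, where the $e_i$ are i.i.d.\ real variables independent of the graph and the release $(d_i+e_i)_{i\le n}$ is $\eps$-private. The noise law may depend on $n$. Put
\[
r_n^{\rm L}(\ba)=\Phi\big(r_n^\infty(\ba),\ \eps/(2\Delta)\big).
\]

\begin{theorem}\label{th3}
Assume \eqref{cond} and fix $\delta\in(0,1)$. Then
\[
\sup_{\ba\in\Theta_n}P_{\ba}\big(\|\hat\ba^{\rm L}-\ba\|_\infty>(1+\delta)r_n^{\rm L}(\ba)\big)\to0 .
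\]
For every sequence $\ba^0\in\Theta_n$ and every sequence of i.i.d.\ noise estimators $\check\ba$,
\[
\sup_{\|\ba-\ba^0\|_\infty\le r_n^{\rm L}(\ba^0)}P_{\ba}\big(\|\check\ba-\ba\|_\infty\ge(1-\delta)r_n^{\rm L}(\ba^0)\big)\to1 .
\]
\end{theorem}

\begin{remark}
In this setting, therefore, neither denoising nor i.i.d.\ skew Laplace or compound Poisson noise improves the leading constant of the $\ell_\infty$ error. By \eqref{sand}, $r_n$ at budget $\eps$ is at most $r_n^{\rm L}$ at budget $2\eps$, with equality when $\Delta=1$.
\end{remark}

For fixed $\eps$ and $D_n/\log n\to\infty$, privacy has no first-order cost. The last theorem treats logarithmic degrees, where a fixed $\eps$ can matter. For $x\in\R$ and $y>0$, let
\[
\phi_\eps(x,y)=\max_{|s|\le\eps}\{sx-y(e^s-1)\}.
\]
This equals the Poisson divergence $x\log(x/y)-x+y$ when $e^{-\eps}\le x/y\le e^\eps$, and it is linear on each side of that range.

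\begin{theorem}\label{th4}
Let $\eps$ be fixed and suppose that $ne^{2(\gamma_n-Q)}/\log n\to\kappa\in(0,\infty)$. Define $\kappa<x_*<y_*$ by $\phi_\eps(x_*,\kappa)=\phi_\eps(x_*,y_*)=1$, and put $r_*=\min\{Q,\frac12\log(y_*/\kappa)\}$. Then, with the infimum taken over all $\eps$-private estimators,
\[
\inf_{\check\ba}\ \sup_{\ba\in\Theta_n}P_{\ba}(\|\check\ba-\ba\|_\infty\ge r)\to
\begin{cases}1,&0<r<r_*,\\0,&r>r_*.\end{cases}
\]
\end{theorem}

\section{Numerical illustration}\label{s3}

Table \ref{tab} evaluates the limiting formulas; it is not a simulation. The first two rows hold for every $q$ and $\ba$. For $\Delta=q-1$, the maximizer in \eqref{J} is $ra$ clipped to an interval of length $\eps$. When $\ba=0$ this interval is central by symmetry, so $J_0(r,\eps)=E\ell_{\eps/2}(r|X-EX|)$. This gives the third row.

\begin{table}[h]
\centering
\caption{Leading $\ell_\infty$ error divided by the non-private error $r_n^\infty$.}\label{tab}
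\begin{tabular}{llcccc}
\toprule
&&\multicolumn{4}{c}{$\eps/r_n^\infty$}\\
Setting&Estimator&$3$&$2$&$1$&$1/2$\\
\midrule
$\Delta=1$&optimal&1&1&1&1.250\\
&Laplace&1&1&1.250&2.125\\
$q=4$, $\Delta=3$, $\ba=0$&optimal&1&1.071&1.500&2.625\\
&Laplace&1.250&1.667&3.083&6.042\\
\bottomrule
\end{tabular}
\end{table}

With weights, the gain can exceed two. Let $\Delta=q-1$, let all $\alpha_i$ be equal, and let $\eps/r_n^\infty\to0$. The variance term in \eqref{J} is then negligible and $J_\theta(r_n,\eps)\sim\eps r_nE|X-EX|/2$. Thus $r_n^{\rm L}/r_n\sim(q-1)E|X-EX|/\Var X$, which tends to $2(q-1)$ when $\rho_n\to0$.

\section{Summary and Future Study}\label{s4}

For parameters of bounded spread and a fixed number of weight levels, we have found the optimal $\ell_\infty$ error wherever uniformly consistent private estimation is possible. We have also found it for fixed $\eps$ and logarithmic degrees. In the consistent range, discrete Laplace noise is an asymptotically optimal i.i.d.\ noise. A mechanism that uses the graph itself reaches the same accuracy with at most half the budget.

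Several questions remain. Our mechanism needs a trusted curator. Its density is log-concave, but we have not analyzed the cost of computing $F$, $R$ and $b$. The remainders are small only on the scale $\log n$, so we make no claim for small networks. The estimator is designed for the largest error and need not be optimal for the mean squared error. Finally, we have not determined the constant when $\eps D_n\asymp\log n$ and $\eps\to0$, or when the spread $Q$ grows as in \cite{FZY}.

\section{Appendix: Proofs}\label{s5}

\subsection{Proof of Theorem \ref{th1}}

We use the theorem of \cite{Prekopa}: if $p(y,z)$ is jointly log-concave, then $\int p(y,z)\,dy$ is log-concave in $z$. Each $H_\sigma$ is affine in $(y,z)$, so our $p$ is log-concave and $F$ is convex. We also use the variable $h=y-T(z)$, in terms of which
\begin{equation}\label{Hh}
H_\sigma=\sum_i\sigma_ih_i-\tau|\sigma|+\sum_{i<j:\ \sigma_i\sigma_j\ne0}(\sigma_i+\sigma_j)z_{ij}.
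\end{equation}

\textbf{Step 1: privacy.} All Lipschitz constants refer to $\|z\|_1$. For fixed $y$, the coefficient of $z_{ij}$ in \eqref{H} is
\[
-\sigma_i1\{\sigma_j=0\}-\sigma_j1\{\sigma_i=0\}\in\{-1,0,1\}.
\]
Hence $\log p(y,\cdot)$ is $(1+2\eta)$-Lipschitz.

Now hold $h$ fixed instead. We have $e^{-F}=\int\Xi^{-1}\prod_if(h_i)\,dh$. Differentiating with the help of \eqref{Hh} gives
\begin{equation}\label{grad}
\Big|\frac{\partial F}{\partial z_{ij}}\Big|=\big|E_{\Pi_z}(\sigma_i+\sigma_j)1\{\sigma_i\sigma_j\ne0\}\big|\le2b(z).
\end{equation}
Under $\Pi_z$, the pair $(h,\sigma)$ has density $e^{F+H_\sigma}\Xi^{-2}\prod_if(h_i)$. Each of $F$, $H_\sigma$ and $\log\Xi$ is $2$-Lipschitz for fixed $h$. So $\log b$ is $8$-Lipschitz and $\log g$ is $8\eta$-Lipschitz. The function $R$ is $\eta$-Lipschitz by construction. Therefore the logarithm of \eqref{mech} is $(1+11\eta)$-Lipschitz for every $y$.

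It remains to treat $\perp$, which has probability $1-\pi$ with $\pi=ge^{R-F}\le g$. By convexity and \eqref{grad}, $F(z')\ge F(z)-2b(z)\|z'-z\|_1$ for all $z'$. Thus
\begin{equation}\label{RF}
R(z)=F(z)\qquad\text{whenever }2b(z)\le\eta .
\end{equation}
Move along a segment at unit speed. The functions involved are differentiable almost everywhere on it, and $|(\log g)'|\le8\eta(1-g)$. Where $F=R$, the nonnegative function $F-R$ has derivative zero. Elsewhere $2b>\eta$, so $|(F-R)'|\le2b+\eta\le4b$. Since $4gb\le4gb^\eta=1-g$,
\[
|\pi'|\le g\{8\eta(1-g)+4b\}\le(1+8\eta)(1-g)\le(1+8\eta)(1-\pi).
\]
So $\log(1-\pi)$ is $(1+8\eta)$-Lipschitz. This proves (a).

\textbf{Step 2: the bound $|\sigma|\le k$ is rarely reached.} By \eqref{mom}, $Ee^{tz_{ij}}\le\exp\{O(\log n/n)\}$ uniformly for $t$ in any fixed bounded interval. Since $k\log n/n\to0$, the following holds for every fixed $S$, all large $n$ and all $l\ge1$:
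\begin{equation}\label{mgf}
E\exp\Big(\sum_{i<j}t_{ij}z_{ij}\Big)\le2^l\quad\text{if $|t_{ij}|\le S$ and at most $lk$ of the $t_{ij}$ are nonzero.}
\end{equation}

Fix a node $i$. Let $\Xi_i$ be the part of $\Xi$ with $\sigma_i=0$. Let $\Pi^i$ be the law of $(h_{-i},\sigma)$, with $\sigma_i=0$, whose density is proportional to $e^{H_\sigma}\Xi_i^{-2}\prod_{j\ne i}f(h_j)$. By \eqref{Hh}, neither $\Xi_i$ nor $\Pi^i$ depends on $h_i$ or on row $i$ of $z$.

Write $E_f$ for integration against $\prod_{j\ne i}f(h_j)$, put $\lambda=\eta/2$, and define
\[
U_l=\sum_{\sigma_i=0,\ |\sigma|=l}E_fe^{\lambda H_\sigma},\qquad U=\sum_{l=0}^kU_l,\qquad m=6n^{1-\eta^2/2}.
\]
As $\int e^{\pm\lambda x}f(x)\,dx=4/3$, \eqref{mgf} gives
\[
EU_l\le\binom nl\Big(2\cdot\frac43\cdot e^{-\lambda\tau}\cdot2\Big)^l\le\frac{m^l}{l!},\qquad EU\le e^m .
\]
By Jensen's inequality and the subadditivity of $x^\lambda$, the normalizing constant of $\Pi^i$ satisfies $E_f\Xi_i^{-1}\ge(E_f\Xi_i^\lambda)^{-1/\lambda}\ge U^{-1/\lambda}$. Also $e^{H_\sigma}\Xi_i^{-2}\le\min(1,e^{H_\sigma})\le e^{\lambda H_\sigma}$. Hence $\Pi^i(|\sigma|=k)\le U_kU^{1/\lambda}$. Splitting according to whether $U>e^{2m}$, we get
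\begin{equation}\label{cap}
E\,\Pi^i(|\sigma|=k)\le e^{-m}+e^{2m/\lambda}(em/k)^k .
\end{equation}
Since $m=o(k)$, this is smaller than every power of $1/n$.

\textbf{Step 3: adding node $i$.} By \eqref{Hh},
\[
\Xi=\Xi_i(1+W),\qquad W=\omega\,(e^{h_i-\tau}B_++e^{-h_i-\tau}B_-),
\]
where $\omega=\Pi^i(|\sigma|<k\mid h_{-i})$ and
\[
B_\pm=E_{\Pi^i}\Big[\exp\Big\{\sum_{j:\,\sigma_j\ne0}(\sigma_j\pm1)z_{ij}\Big\}\ \Big|\ h_{-i},\ |\sigma|<k\Big].
\]
Fix $t\ge1$. By Jensen's inequality and \eqref{mgf}, the expectations of $B_\pm^t$ and $B_\pm^{-t}$ over row $i$ are at most $2$ for large $n$. Call $h_{-i}$ \emph{bad} if $\omega<1/2$ or $\max_\pm|\log B_\pm|>\tau/4$. Row $i$ is independent of $\Pi^i$, so Markov's inequality gives
\[
E\,\Pi^i(\text{bad})\le2E\,\Pi^i(|\sigma|=k)+8n^{-t\eta/4}.
\]
With $t=24/\eta$ and \eqref{cap}, this is at most $n^{-5}$ for large $n$. Thus, with probability at least $1-1/n$, we have $\Pi^i(\text{bad})\le n^{-3}$ for every $i$. Fix such a $z$.

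Under $\Pi_z$, the law of $h$ is
\[
\frac1{N_i}\,\frac{f(h_i)\,dh_i\ \Pi^i(dh_{-i})}{1+W},
\]
where $N_i$ is a normalizing constant. If $h_{-i}$ is not bad and $|h_i|\le\tau/2$, then $W\le2e^{-\tau/4}$. Hence $N_i\ge1/2$ for large $n$. Since $\Pi_z(\sigma_i\ne0\mid h)=W/(1+W)$,
\[
b(z)\le2\big(n^{-3}+e^{-\eta\tau/2}+2e^{-\tau/4}\big)\to0 .
\]
By \eqref{RF}, $\pi=g\to1$. Finally, if $h_{-i}$ is not bad, then $W\ge\frac12e^{|h_i|-5\tau/4}$. Therefore
\[
\Pi_z(|h_i|>x)\le2n^{-3}+4n^{5\eta/4}e^{-x}.
\]
Given $Y\ne\perp$, the vector $Y-T$ has the law of $h$ under $\Pi_z$. This proves \eqref{tail}. \qed

\subsection{Proof of Theorem \ref{th2}}

We write $\rho=\rho_n$ and $D=D_n$. All parameters below lie in $\Theta_n$ with $Q$ replaced by $Q+1$, and all estimates are uniform on this set. The constants $c,C>0$ depend only on $q$ and $Q$ unless indicated. We say that $\psi$ has \emph{slope at most $s$} if $|\psi(a+1)-\psi(a)|\le s$ for all $a$.

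\textbf{Step 1: two preliminary lemmas.}

\begin{lemma}\label{calc}
{\rm(i)} If $\psi$ has slope at most $s$ and $u$ is bounded, then $\Var_\theta\psi\le Cs^2\rho$, $|\Cov_\theta(\psi,X)|\le Cs\rho$, and
\begin{align*}
\Var_{\theta+u}\psi&=\Var_\theta\psi+O(|u|s^2\rho),\\
\Cov_{\theta+u}(\psi,X)&=\Cov_\theta(\psi,X)+O(|u|s\rho),\\
E_{\theta+u}\psi&=E_\theta\psi+u\Cov_\theta(\psi,X)+O(u^2s\rho).
\end{align*}
For bounded $s$ we also have $\log E_\theta e^{\pm(\psi-E_\theta\psi)}=\frac12\Var_\theta\psi+O(s^3\rho)$.

{\rm(ii)} With $s=\min(\Delta r,\eps)$, the maximizer in \eqref{J} has slope at most $s$. Moreover $J_\theta(r,\eps)\asymp\rho rs$ and $J_{\theta+u}(r,\eps)=(1+O(|u|))J_\theta(r,\eps)$. For $t\ge1$,
\[
J_\theta(tr,\eps)\ge tJ_\theta(r,\eps),\qquad J_\theta(r,\eps/t)\ge J_\theta(r,\eps)/t .
\]

{\rm(iii)} For every $i$, $I_i(r_n)\asymp Dr_n\min(r_n,\eps)\asymp\log n$. If $\|\ba'-\ba\|_\infty\to0$, then $r_n(\ba')/r_n(\ba)\to1$.
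\end{lemma}

\begin{proof}
(i) With an independent copy $X'$ of $X$,
\[
\Cov(\psi,\chi)=\tfrac12E\{\psi(X)-\psi(X')\}\{\chi(X)-\chi(X')\}.
\]
The bounds on variances and covariances follow, because $v(\theta)\asymp\rho$ and $P_{\theta+u}/P_\theta=1+O(|u|)$. For the mean, use $\partial_\theta E_\theta\psi=\Cov_\theta(\psi,X)$. The last formula is Taylor's expansion with $|\psi-E_\theta\psi|\le qs$.

(ii) If $\eps\ge\Delta r$, the maximizer is $ra$ up to a constant. Otherwise every member of $\Psi_\eps$ has slope at most $\eps=s$. The order of $J$ follows from \eqref{sand}, and its dependence on $\theta$ from (i). For the two inequalities, use the test functions $\psi$ and $\psi/t$, where $\psi$ attains $J_\theta(r,\eps)$.

(iii) By \eqref{rn}, $\min_iI_i(r_n)\le\log n\le\max_iI_i(r_n)$, and the $I_i$ are comparable by (ii). Passing to $\ba'$ multiplies each $I_i$ by $1+o(1)$, while multiplying $r$ by $t\ge1$ multiplies it by at least $t$.
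\end{proof}

Part (iii) gives the assertions about $r_n$ in Theorem \ref{th2}. By \eqref{sand}, also $r_n^{\rm L}\asymp r_n$.

\begin{lemma}\label{lap}
Assume \eqref{cond}. For every $\delta>0$, with probability tending to one, \eqref{Z} has a solution and $\|\hat\ba^{\rm L}-\ba\|_\infty\le(1+\delta)r_n^{\rm L}$. Moreover $\|\hat\ba^{\rm L}-\ba\|_1=o_p(nr_n)$.
\end{lemma}

\begin{proof}
Put $\xi_i=d_i+e_i-Ed_i$, $r=r_n^{\rm L}$ and $s=\min\{r,\eps/(2\Delta)\}$. For all real $x$, $P(\pm e_i>x)\le e^{-sx}$. Conditioning on $d_i$ and using Lemma \ref{calc}(i),
\begin{align*}
P\big(\pm\xi_i>(1+\tfrac\delta2)rv_{ii}\big)&\le\exp\{-(1+\tfrac\delta2)srv_{ii}+\tfrac12s^2v_{ii}+o(\log n)\}\\
&\le\exp\{-(1+\tfrac\delta2)v_{ii}(r_n^\infty)^2/2+o(\log n)\},
\end{align*}
because $sr-s^2/2=(r_n^\infty)^2/2$. As $v_{ii}(r_n^\infty)^2\asymp\log n$, \eqref{rn} shows that the sum over $i$ tends to zero. Also $E\|\xi\|_1\le Cn(\sqrt D+1/\eps)=o(nDr_n)$.

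Let $V$ have diagonal entries $v_{ii}$ and off-diagonal entries $v(\theta_{ij})$. We use the following bound of \cite{YX}; see also Lemmas 5.3 and 5.4 of \cite{FZY}. If a symmetric matrix has off-diagonal entries in $[m_0,m_1]$ with $m_0>0$, and each diagonal entry is the sum of the other entries in its row, then for large $n$ its inverse differs from the inverse of its diagonal by $O(m_1^2/(m_0^3n^2))$ in each entry. Here this error is $O(1/(nD))$.

For $x=\hat\ba^{\rm L}-\ba$, equation \eqref{Z} reads $x=V^{-1}(\xi-N(x))$, where $N$ is continuous and $\|N(x)\|_\infty\le CD\|x\|_\infty^2$ for small $x$. With probability tending to one, the right side maps the cube $\|x\|_\infty\le(1+\delta)r$ into itself, since its $i$th coordinate is
\[
\xi_i/v_{ii}+O\big(\|\xi\|_1/(nD)\big)+O(r^2).
\]
Brouwer's theorem gives a solution in the cube. It is unique because the log-partition function is strictly convex for $n\ge3$. Summing the absolute values of the last display gives the $\ell_1$ bound.
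\end{proof}

\textbf{Step 2: proof of (a).} A weight within a block is used only by the pilot, which is $\eps$-private. A weight between blocks does not affect the pilot. Given the pilot, changing it by at most $\Delta$ moves $z$ by at most $\eps'$. Theorem \ref{th1}(a) now shows that $\hat\ba$ is $\eps$-private.

Fix $\eta$; the $o(\cdot)$ terms may depend on it. By Lemma \ref{lap} applied to the blocks, with probability tending to one,
\[
\|\tilde\ba-\ba\|_\infty\le C_\eta r_n,\qquad\|\tilde\ba-\ba\|_1=o(nr_n).
\]
Condition on such a pilot. The weights between blocks keep their original law, and $\tilde r/r_n\to1$. The $\psi_{ij}$ have slope at most $s=\min(\Delta\tilde r,\eps')$, and $Dr_ns\asymp\log n$. By Lemma \ref{calc}(i),
\[
|z_{ij}|\le qs,\qquad|Ez_{ij}|\le C_\eta r_ns\rho,\qquad\Var z_{ij}\le Cs^2\rho .
\]
So \eqref{mom} holds. The same lemma gives
\[
ET_i=c_i(\alpha_i-\tilde\alpha_i)+O(s\rho\|\tilde\ba-\ba\|_1)+O(C_\eta^2Dr_n^2s)=c_i(\alpha_i-\tilde\alpha_i)+o(\log n)
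\]
and $\log Ee^{\pm(T_i-ET_i)}=w_i/2+o(\log n)$, where $w_i=\sum_j\Var_{\tilde\theta_{ij}}\psi_{ij}$.

Put $\tilde I_i=\tilde rc_i-w_i/2$. This is the sum of $J_{\tilde\theta_{ij}}(\tilde r,\eps')$ over the nodes $j$ outside the block of $i$. At most $\eta n$ terms are missing and all terms are comparable. Lemma \ref{calc}(ii) therefore gives $\tilde I_i\ge(1-C\eta)I_i(r_n)$ for large $n$.

Suppose that $Y\ne\perp$ and $|\hat\alpha_i-\alpha_i|>(1+\delta/2)\tilde r$. Then $|Y_i-ET_i|>x_i$, where $x_i=(1+\delta/2)\tilde rc_i-o(\log n)$. Restrict to the arrays $z$ that satisfy \eqref{tail}, and apply \eqref{tail} with $x=x_i\mp(T_i-ET_i)$. The probability of this error is at most
\begin{multline*}
n^{2\eta}e^{-x_i}\big(Ee^{T_i-ET_i}+Ee^{ET_i-T_i}\big)+2n^{-2}\\
\le\exp\{-(1+\delta/2)\tilde I_i+2\eta\log n+o(\log n)\}+2n^{-2}.
\end{multline*}
Since $I_i(r_n)\asymp\log n$, for small $\eta$ this is at most $n^{-c\delta}e^{-I_i(r_n)}+2n^{-2}$. By \eqref{rn}, the sum over $i$ tends to zero. The excluded arrays and the output $\perp$ have probability $o(1)$. This proves (a).

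\textbf{Step 3: the cost of moving one parameter.} Define
\[
K(\theta,u)=\max_{\psi\in\Psi_\eps}\{E_\theta\psi-\log E_{\theta+u}e^\psi\}.
\]
This is the combination of relative entropy and transport cost studied by \cite{DM}. Put $s=\min(\Delta|u|,\eps)$. The maximizer has slope at most $s$, since it is $-ua$ up to a constant when $\eps\ge\Delta|u|$. Jensen's inequality and Lemma \ref{calc} give, for bounded $u$,
\begin{equation}\label{KJ}
K(\theta,u)\le C\rho|u|s,\qquad K(\theta,u)\le(1+C|u|)\,J_\theta(|u|,\eps).
\end{equation}
For an event $E$ in the output space of a mechanism, we write $P_{\ba}(E)$ for its probability over both the graph and the mechanism.

\begin{lemma}\label{move}
Let $\ba'$ be obtained by adding $u$ to $\alpha_i$, where $u$ is bounded and $D|u|s=O(\log n)$. Fix $p_0>0$. For every $\eps$-private mechanism, $P_{\ba}(E)\ge p_0$ implies
\[
P_{\ba'}(E)\ge\exp\Big\{-\sum_{j\ne i}K(\theta_{ij},u)-O(\sqrt{\log n})\Big\}.
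\]
\end{lemma}

\begin{proof}
The class $\Psi_\eps$ consists of the $\eps$-Lipschitz functions for the metric $\mathsf d(a,a')=\lceil|a-a'|/\Delta\rceil$. Let $\psi_j$ attain $K(\theta_{ij},u)$, and let $\nu_j\propto e^{\psi_j}P_{\theta_{ij}+u}$. By the first-order condition, $\psi_j$ also maximizes $E_{\theta_{ij}}\psi-E_{\nu_j}\psi$ over $\Psi_\eps$. By Kantorovich duality, there is a coupling $(a_{ij},a'_{ij})$ of $P_{\theta_{ij}}$ and $\nu_j$ with
\[
\eps E\,\mathsf d(a_{ij},a'_{ij})=E_{\theta_{ij}}\psi_j-E_{\nu_j}\psi_j=K(\theta_{ij},u)-\mathrm{KL}(\nu_j\,\|\,P_{\theta_{ij}+u}).
\]
Use these couplings independently over $j$, with $A\sim P_{\ba}$ and $A'=A$ off row $i$. Put
\[
\Lambda=\sum_{j\ne i}\Big\{\eps\,\mathsf d(a_{ij},a'_{ij})+\log\frac{\nu_j(a'_{ij})}{P_{\theta_{ij}+u}(a'_{ij})}\Big\},
\]
so that $E\Lambda=\sum_jK(\theta_{ij},u)$.

Each logarithm has variance $\Var_{\nu_j}\psi_j\le Cs^2\rho$. If $\eps\ge\Delta|u|$, the distances vanish. Otherwise $\eps$ is bounded and $\eps^2E\,\mathsf d^2\le CK(\theta_{ij},u)$. Hence $\Var\Lambda=O(\log n)$. A change of measure, followed by privacy along a shortest path from $A$ to $A'$, gives for every $t>0$
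\begin{equation}\label{change}
P_{\ba'}(E)\ge E\big[M(E\mid A)e^{-\Lambda}\big]\ge e^{-E\Lambda-t}\big(p_0-t^{-2}\Var\Lambda\big).
\end{equation}
Take $t$ to be a large multiple of $\sqrt{\log n}$.
\end{proof}

\textbf{Step 4: from one node to the maximum.} A mechanism may correlate its errors, so a large expected number of errors does not suffice. We count the disjoint events on which exactly one node is wrong.

\begin{lemma}\label{grid}
Let $\mathcal G$ be a product set of parameters. Suppose that each coordinate $i$ in a set $\mathcal V$ takes three values $t_i^-<t_i^0<t_i^+$ with $t_i^+-t_i^-\ge2r$, and that the other coordinates are fixed. Let $L_i$ be numbers with $\sum_{i\in\mathcal V}e^{-L_i}\ge n^{c_0}$ for a fixed $c_0>0$.

Assume that an estimator $\check\ba$ has the following property for each fixed $p_0>0$. Whenever $i\in\mathcal V$, $\ba\in\mathcal G$, $\alpha_i=t_i^0$ and $P_{\ba}(E)\ge p_0$, replacing $\alpha_i$ by either of $t_i^\pm$ leaves $E$ with probability at least $e^{-L_i-o(\log n)}$, uniformly. Then
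\[
\min_{\ba\in\mathcal G}P_{\ba}(\|\check\ba-\ba\|_\infty<r)\to0 .
\]
\end{lemma}

\begin{proof}
Suppose that the minimum is at least $2p_0$ along a subsequence. Let $p_i(\ba)$ be the probability that $i$ is the only node with error at least $r$. If $\alpha_i=t_i^0$, split the event
\[
\{|\check\alpha_j-\alpha_j|<r\text{ for all }j\ne i\}
\]
according to whether $\check\alpha_i\le(t_i^-+t_i^+)/2$. One of the two parts has probability at least $p_0$. On the first part $\check\alpha_i$ is at distance at least $r$ from $t_i^+$, and on the second from $t_i^-$. So each line of $\mathcal G$ in direction $i$ contains a point at which $p_i\ge e^{-L_i-o(\log n)}$. Averaging the inequality $\sum_ip_i\le1$ over $\mathcal G$ gives $1\ge\frac13n^{c_0-o(1)}$, a contradiction.
\end{proof}

For (b), take $r=(1-\delta)r_n(\ba^0)$, let $\mathcal V$ contain all nodes, and use the values $\alpha_i^0$ and $\alpha_i^0\pm r$. By Lemma \ref{move}, \eqref{KJ} and Lemma \ref{calc}, we may take $L_i=(1-\delta)I_i(r_n)$, computed at $\ba^0$. Then $\sum_ie^{-L_i}\ge n^{c\delta}$ by \eqref{rn}, and Lemma \ref{grid} applies.

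For (c), use the values $\gamma_n$ and $\gamma_n\pm r$ with a fixed $r<\min(1,Q)$. By \eqref{KJ}, $\sum_jK(\theta_{ij},\pm r)\le CrD\min(1,\eps)$. For small $r$ we may therefore take $L_i=\frac12\log n$. \qed

\subsection{Proof of Theorem \ref{th3}}

The upper bound is Lemma \ref{lap}. For the lower bound, put $r=(1-\delta)r_n^{\rm L}(\ba^0)$ and $s=\eps/(2\Delta)$. We apply Lemma \ref{grid} with the values $\alpha_i^0$ and $\alpha_i^0\pm r$, and with $L_i=v_{ii}\ell_s(r)$ computed at $\ba^0$. By convexity, $\ell_s(r)\le(1-\delta)(r_n^\infty)^2/2$, so $\sum_ie^{-L_i}\ge n^{c\delta}$. It remains to verify the assumed property.

If $s\ge r$, it follows from Lemma \ref{move} and \eqref{KJ}, because $J_\theta(r,\eps)\le r^2v(\theta)/2$. Suppose that $s<r$. Then $\eps=o(1)$ and $Drs=O(\log n)$. Fix $i$ and $\ba\in\mathcal G$, and let $\ba'$ add $u=\pm r$ to $\alpha_i$.

Apply privacy to neighbors that differ by an integer $m$ at one pair, with $|m|\le\Delta$, and to a product event in the two affected coordinates. This gives $P(e_1\in B)^2\le e^\eps P(e_1+m\in B)^2$ for all Borel sets $B$. By iteration, for every integer $m$,
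\begin{equation}\label{shift}
P(e_1+m\in B)\ge e^{-s|m|-\eps/2}\,P(e_1\in B).
\end{equation}
In particular, for $0\le a<q$, the law of $a+e_1$ has a density $\chi(a,w)=1+O(\eps)$ with respect to that of $e_1$.

Let $\mathcal W$ consist of the weights off row $i$ and the variables $W_j=a_{ij}+e_j$, $j\ne i$. The release is a function of $\mathcal W$ and $d_i+e_i$. The density of $W_j$ is $E_{\theta_{ij}}\chi(X,w)$. By Lemma \ref{calc}(i), it changes by $O(r\rho\eps)$ when $\ba$ becomes $\ba'$. Hence the log-likelihood ratio $\Lambda_1$ of $\mathcal W$, for $\ba$ against $\ba'$, has mean and variance $O(nr^2\rho^2\eps^2)=o(\log n)$ under $\ba$.

Given $\mathcal W$, the $a_{ij}$ are independent with laws proportional to $e^{a\theta_{ij}}\chi(a,W_j)$. As a function of the shift $t$ of $\alpha_i$, the conditional law $\mu_t$ of $d_i$ is a natural exponential family. Its variance is $(1+o(1))v_{ii}$, uniformly in $|t|\le r$ and $\mathcal W$. Put $u'=(r-s)\operatorname{sign}u$. Draw $\mathcal W$ under $\ba$, and then draw $d\sim\mu_0$ and $d'\sim\mu_{u'}$ independently. Chebyshev's inequality, with $s\sqrt D=O(\sqrt{\log n})$, gives
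\begin{align*}
\Lambda_2:=s|d'-d|+\eps/2&=s(r-s)v_{ii}+o_p(\log n),\\
\Lambda_3:=\log\{\mu_{u'}(d')/\mu_u(d')\}&=s^2v_{ii}/2+o_p(\log n).
\end{align*}
Thus $\Lambda_1+\Lambda_2+\Lambda_3=L_i+o_p(\log n)$. Let $G(\mathcal W,d)$ be the probability of $E$ given $\mathcal W$ and $d_i=d$. A change of measure and \eqref{shift} yield
\[
P_{\ba'}(E)=E\big[G(\mathcal W,d')e^{-\Lambda_1-\Lambda_3}\big]\ge E\big[G(\mathcal W,d)e^{-\Lambda_1-\Lambda_2-\Lambda_3}\big].
\]
Since $0\le G\le1$ and $EG(\mathcal W,d)=P_{\ba}(E)\ge p_0$, the right side is at least $e^{-L_i-o(\log n)}$, as in \eqref{change}. \qed

\subsection{Proof of Theorem \ref{th4}}

The function $\phi_\eps$ is continuous in $(\eps,x,y)$ and is convex and positively homogeneous in $(x,y)$. It vanishes on the diagonal and increases strictly when either argument moves away from the other. It tends to infinity as $|x|\to\infty$ for fixed $y$, and as $y\to\infty$ for fixed $x$. So $x_*$ and $y_*$ are well defined.

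\textbf{Step 1: lower bound.} Let $0<r<r_*$ and $y=\kappa e^{2r}<y_*$. There is $x\in(\kappa,y)$ with
\[
\zeta:=\max\{\phi_\eps(x,\kappa),\phi_\eps(x,y)\}<1,
\]
namely any $x$ slightly below $\min(y,x_*)$. Let $\mathcal V$ contain $\lfloor n/\log n\rfloor$ nodes, and fix all other parameters at $t^-=\gamma_n-Q$. On $\mathcal V$ use the values $t^-$, $t^0=t^-+\log(x/\kappa)$ and $t^+=t^-+2r$. This grid lies in $\Theta_n$.

We have $P_\theta(1)=e^\theta+O(\rho^2)$ and $P_\theta(X\ge2)=O(\rho^2)$. Normalizing $\psi(0)=0$ in the definition of $K$ gives
\[
K(\theta,u)\le\phi_\eps(e^\theta,e^{\theta+u})+O(\rho^2).
\]
On the grid, $\sum_{j\ne i}e^{t^0+\alpha_j}=(x+o(1))\log n$, and $n\rho^2\to0$. By homogeneity and Lemma \ref{move}, Lemma \ref{grid} applies with $L_i=\zeta\log n$.

\textbf{Step 2: upper bound.} The constant estimator $(\gamma_n,\dots,\gamma_n)$ has error at most $Q$. It remains to attain any $r>\frac12\log(y_*/\kappa)$. Put $S=\sum_je^{\alpha_j}$ and
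\[
y_i=\frac1{\log n}\sum_{j\ne i}P(a_{ij}\ge1)=(1+o(1))\frac{e^{\alpha_i}S}{\log n}\ge\kappa-o(1).
\]
The number of nonzero weights is $(1+o_p(1))S^2/2$, which has order $n\log n$. Releasing it with Laplace noise at budget $\eta\eps$ gives an estimate $\hat S=(1+o_p(1))S$.

Put $\eps'=(1-\eta)\eps/(1+11\eta)$ and apply $M_\eta$ to $z_{ij}=\eps'1\{a_{ij}\ge1\}$. The two releases together are $\eps$-private, and \eqref{mom} holds. On $\perp$ return any value. Otherwise let $X_i=Y_i/(\eps'\log n)$.

For $|s|\le\eps'$ and real $x$, we have $\min(1,n^{2\eta}e^{-x})\le n^{2\eta}e^{-|s|x/\eps'}$ and $Ee^{sT_i/\eps'}\le n^{y_i(e^s-1)}$. Restrict to the arrays that satisfy \eqref{tail}, and optimize over $s$. For $x>y_i$, the probability that $X_i>x$ is at most $n^{2\eta-\phi_{\eps'}(x,y_i)}+n^{-2}$. The same bound holds for $X_i<x$ when $x<y_i$. Apply these bounds at the two solutions of $\phi_{\eps'}(x,y_i)=1+3\eta$ and sum over $i$. With probability tending to one, every $y_i$ lies in the interval
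\[
C_i=\{y\ge(1-\eta)\kappa:\ \phi_{\eps'}(X_i,y)\le1+3\eta\}.
\]

We bound the ratio of the endpoints $y^-\le y^+$ of $C_i$. Define $(1-\eta)\kappa<x_\eta<y_\eta$ by
\[
\phi_{\eps'}(x_\eta,(1-\eta)\kappa)=\phi_{\eps'}(x_\eta,y_\eta)=1+3\eta .
\]
Let $x$ be the point of $[y^-,y^+]$ nearest to $X_i$. Then $\phi_{\eps'}(x,y^\pm)\le1+3\eta$. These inequalities persist when $(y^-,x,y^+)$ is multiplied by $t=(1-\eta)\kappa/y^-\le1$. Monotonicity gives first $tx\le x_\eta$ and then $ty^+\le y_\eta$. Thus $y^+/y^-\le y_\eta/((1-\eta)\kappa)$, which tends to $y_*/\kappa$ as $\eta\to0$.

The estimator $\hat\alpha_i=\log(\sqrt{y^-y^+}\,\log n/\hat S)$ therefore satisfies
\[
\|\hat\ba-\ba\|_\infty\le\frac12\log\frac{y_\eta}{(1-\eta)\kappa}+o_p(1)
\]
uniformly on $\Theta_n$. Choosing $\eta$ small completes the proof. \qed

\end{document}
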